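\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\lo}{\mathsf{low}}
\newcommand{\md}{\mathsf{mid}}
\newcommand{\hi}{\mathsf{high}}

\begin{document}

\title{Short sample compression schemes\\ need complicated hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample compression scheme can be simple in two ways: it can retain few
examples, and the hypotheses it reconstructs can form a class of small VC
dimension. For concept classes of VC dimension $d$, the scheme of Moran and
Yehudayoff bounds both quantities by $2^{O(d)}$. It is now known that either
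one can be made polynomial in $d$. We ask whether both can be made small
together, and show that they cannot. There are classes of VC dimension at most
$d$ for which every scheme either retains $2^{\Omega(d)}$ examples or
reconstructs hypotheses that shatter $2^{\Omega(d)}$ points, whatever finite
amount of side information it uses. Consequently, these classes have no short
scheme based on a majority vote of few concepts, and they do not embed in any
class that has a short proper scheme. The proof combines a way of hiding a
point in a partition with structural Ramsey theory.
\end{abstract}

\section{Introduction}

There are two classical explanations of why a hypothesis that fits the data
also predicts well. The first, due to Vapnik and Chervonenkis~\cite{VC}, is
that the hypothesis comes from a class of small VC dimension. The second, due
to Littlestone and Warmuth~\cite{LW}, is that it can be reconstructed from a
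few of the examples. Both apply to support vector machines, and to many other
natural algorithms.

Every class of VC dimension $d$ can be learned in a way that admits the first
explanation. By recent work, it can also be learned in a way that admits the
second, with a number of examples polynomial in $d$. This text shows that
asking for both explanations at once has an exponential cost.

\subsection{Learning}

Let $C\subseteq\{0,1\}^X$ be a concept class, where $X$ is finite or
countable. A $C$-labeled sample is a pair $(Y,y)$, where $Y\subseteq X$ is
finite and $y=c|_Y$ for some $c\in C$. The set $Y$ is shattered if all
$2^{|Y|}$ labelings arise in this way, and $\VC(C)$ is the largest size of a
shattered set. Exchanging the roles of points and concepts gives the dual VC
dimension $d^*$, which is less than $2^{\VC(C)+1}$~\cite{Assouad}.

The VC dimension determines the number of examples needed for PAC
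learning~\cite{VC,BEHW}. For constant error and confidence, the optimal order
is attained by any learner that outputs a consistent concept from $C$. So, in
binary PAC learning, using few examples is compatible with using simple
hypotheses.

\subsection{Compression}

\paragraph{Definition.}
We use the definition from~\cite{MY}. A sample compression scheme for $C$ with
kernel size $k$ and a finite set $I$ of side information is a pair of maps
$\kappa,\rho$. The map $\kappa$ sends each $C$-labeled sample $(Y,y)$ to a
message $((Z,y|_Z),i)$, where $Z\subseteq Y$, $|Z|\le k$ and $i\in I$. The map
$\rho$ sends messages to functions in $\{0,1\}^X$, and
$$\rho(\kappa(Y,y))|_Y=y$$
for every $C$-labeled sample. The \emph{size} of the scheme is
$k+\log|I|$.\footnote{Logarithms are base $2$, and $[n]=\{1,\ldots,n\}$.
Implied constants are absolute unless we say otherwise.}
Its \emph{image} is the class
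$$H=\{\rho(\kappa(Y,y)) : (Y,y)\text{ is a $C$-labeled sample}\}.$$
The scheme is proper if $H\subseteq C$. We call $\VC(H)$ the
\emph{complexity} of the scheme.

\paragraph{Motivation and background.}
Moran and Yehudayoff~\cite{MY} proved that every class of finite VC dimension
has a scheme of finite size. Their reconstruction is a majority vote of
$O(d^*)$ concepts from the class, so their proof also bounds the complexity
(see~\eqref{eq:vote} below).

\begin{theorem}[Compression by majority~\cite{MY}]\label{thm:MY}
Every class of VC dimension $d$ has a sample compression scheme whose size and
complexity are both at most $2^{O(d)}$.
\end{theorem}

Their argument needs a learner whose image has low VC dimension, and they
close their paper by asking when a learner can be efficient and also have an
image that is not much richer than $C$. For binary labels, proper learners
settle this. We turn the same question on the compression scheme itself:

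\begin{quote}
\emph{Does every class of VC dimension $d$ have a sample compression scheme
whose size and complexity are both polynomial in $d$?}
\end{quote}

The question also governs one of the oldest approaches to the conjecture that
size $O(d)$ always suffices. Floyd and Warmuth~\cite{FW} suggested embedding
$C$ in a better behaved class $C'$, and compressing $C'$ instead. Natural
candidates for $C'$, such as maximum classes~\cite{FW} and extremal
classes~\cite{MW}, have proper schemes of size $\VC(C')$. Any scheme obtained
this way has complexity at most $\VC(C')$.

\paragraph{Previous constructions and lower bounds.}
Each of the two bounds in Theorem~\ref{thm:MY} has been improved separately.
Cai et al.~\cite{Cai} constructed schemes of size $O(d^2\log^2 d)$, and this
has since been reduced to $O(d^2)$ (see the account in~\cite{HS}). The
hypotheses in~\cite{Cai} are weighted votes of up to $2^{O(d\log d)}$
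concepts. Chernikov~\cite{Che} constructed proper schemes, which have
complexity at most $d$, of size $2^{O(d)}$.

Two exponential lower bounds are close to our question. Chase, Chornomaz,
Hanneke, Moran and Yehudayoff~\cite{CCHMY} showed that embedding in an
extremal class can increase the VC dimension exponentially. Their argument
uses the fact that extremal classes have small dual VC dimension. Hanneke and
Shaeiri~\cite{HS} showed that proper schemes can require kernel size
$2^{\Omega(d)}$. Their hard samples have only zero labels, so adding a single
function to the class makes these samples trivial to compress. Neither
argument excludes a scheme whose size and complexity are both $O(d)$.

\subsection{Our contribution}

The answer to the question is negative. If a scheme is charged for the larger
of its size and its complexity, then Theorem~\ref{thm:MY} is optimal up to the
constant in the exponent.

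\begin{theorem}[Size versus complexity]\label{thm:main}
There is $\alpha>0$ so that for every large enough $d$ there is a class $C$
over a countable domain, with $\VC(C)\le d$, for which the following holds.
Every sample compression scheme for $C$, with any finite side information, has
kernel size at least $2^{\alpha d}$ or complexity at least $2^{\alpha d}$.
\end{theorem}

We prove the following version for finite classes.

\begin{theorem}[Finite version]\label{thm:finite}
For all integers $k\ge2$ and $R\ge1$, there is a class $C$ over a finite
domain, with $\VC(C)=O(\log k)$, so that every sample compression scheme for
$C$ with kernel size at most $k$ and $|I|\le R$ has complexity greater than
$k$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, place the classes for $R=1,2,\ldots$ on
disjoint domains, extend all concepts by zeros, and take the union. A
shattered set lies inside one of the domains, where only the zero function has
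been added. So the VC dimension is still $O(\log k)$. A scheme for the union
restricts to a scheme for each of the classes, with no larger complexity.

The first consequence concerns voting. On $m$ points, weighted majority votes
of $T$ functions from a class of VC dimension $d\ge2$, with ties broken
towards $0$, produce at most $(m+1)^{dT}(m+1)^{T+1}$ labelings. This is
Lemma~\ref{lem:sauer} below, applied to the voters and to halfspaces in
$\mathbb R^T$. These votes therefore form a class of VC dimension
\begin{equation}\label{eq:vote}
O(dT\log(dT)).
\end{equation}

\begin{corollary}[Many voters are needed]
Let $C$ be as in Theorem~\ref{thm:main}. If a scheme for $C$ has kernel size
$k$ and always reconstructs a weighted majority vote of at most $T$ concepts
from $C$, then $\max\{k,T\}\ge2^{\Omega(d)}$.
\end{corollary}

The second consequence concerns embeddings. Say that $C\subseteq\{0,1\}^X$
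embeds in $C'\subseteq\{0,1\}^{X'}$ if $X\subseteq X'$ and every $C$-labeled
sample is a $C'$-labeled sample.

\begin{corollary}[No embedding helps]\label{cor:embed}
For every large enough $d$ there is a finite class $C$ with $\VC(C)\le d$ so
that, for every class $C'$ in which $C$ embeds, every proper sample
compression scheme for $C'$ has size $2^{\Omega(d)}$.
\end{corollary}

\begin{proof}
Take $C$ from Theorem~\ref{thm:finite} with $k=2^{\Omega(d)}$ and $R=2^k$.
Suppose $C'$ has a proper scheme of size at most an integer $k'\in[k]$. If
$C'$ shatters $m$ points, then counting messages gives
$2^m\le4^{k'}\sum_{j\le k'}\binom mj$, so $\VC(C')=O(k')$. The scheme
restricts to a scheme for $C$ of complexity at most $\VC(C')$. Hence
$k<O(k')$.
\end{proof}

Up to the constant in the exponent, the case $C'=C$ is the size lower bound
of~\cite{HS}, and the case of extremal $C'$ gives the embedding lower bound
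of~\cite{CCHMY}.

\paragraph{Proof background and overview.}
The starting point is the construction of Hanneke and Shaeiri~\cite{HS}. They
choose a random target in a finite set and partition the remaining elements,
so that a few parts do not reveal the target, although the parts come from a
family of small VC dimension. To withstand $K$ revealed parts they use about
$4^K$ parts. The logarithm of the number of parts enters the VC dimension of
our class, so we cannot afford this. In Section~\ref{sec:hide} we reduce the
number to $O(K^3)$, by using a small instance of the construction as a
component of a large one.

Hiding the target forces a short scheme to use one hypothesis for $k+1$
samples with different targets. This rules out proper schemes, but it does not
yet make the hypothesis complicated. For that we place the $k+1$ samples in a
\emph{grid}, whose points are partial vectors. Each sample on its own can be
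labeled by inspecting one coordinate, but no $k$ coordinates suffice for all
of them together. A Ramsey argument shows that a class that handles every
placement shatters $k+1$ points.

The main obstacle is that the scheme, which knows the class, decides which
samples share a hypothesis. We therefore attach a grid to every possibility.
Randomly duplicating the sample points lets us make these grids almost
disjoint. A partite construction then glues many copies of the whole
configuration along grids, so that for every class of VC dimension at most
$k$, some copy is badly placed in all of its grids at once. The copies overlap
so little that the VC dimension stays logarithmic.

\section{Preliminaries}

\paragraph{Counting labelings.}
We use the following bound repeatedly.

\begin{lemma}[Sauer--Shelah--Perles~\cite{Sauer}]\label{lem:sauer}
A class of VC dimension at most $d$ has at most
$\sum_{j\le d}\binom mj\le(m+1)^d$ restrictions to a set of $m$ points. For
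$m\ge d\ge1$, the sum is at most $(em/d)^d$.
\end{lemma}

\paragraph{Ramsey theory.}
We need two classical theorems; see~\cite{GRS}. The case $N=1$ of the first is
Ramsey's theorem.

\begin{theorem}[Product Ramsey]\label{thm:product}
For all $N,a,b,r$ there is $M$ so that for every $r$-coloring of
$\binom{[M]}{a}^N$ there are $b$-element sets $M_1,\ldots,M_N\subseteq[M]$
for which $\binom{M_1}{a}\times\cdots\times\binom{M_N}{a}$ is monochromatic.
\end{theorem}

A \emph{variable word} over an alphabet $\mathcal E$ is a word $w$ over
$\mathcal E\cup\{*\}$ with at least one $*$. For $e\in\mathcal E$, the word
$w[e]$ is obtained by replacing every $*$ by $e$.

\begin{theorem}[Hales--Jewett]\label{thm:HJ}
For every finite $\mathcal E$ and every $r$ there is $D$ so that for every
$r$-coloring of $\mathcal E^D$ there is a variable word $w$ of length $D$ for
which $\{w[e]:e\in\mathcal E\}$ is monochromatic.
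\end{theorem}

\paragraph{Grids.}
Let $(S_\xi)_{\xi\in\Xi}$ be a nonempty finite family of nonempty subsets of
$[N]$. Its \emph{grid} of side $M$ is
$$G=\{(\xi,v):\xi\in\Xi,\ v\in[M]^{S_\xi}\}.$$
A \emph{placement} is a pair $u,u'\in[M]^N$ with $u_i<u'_i$ for all $i$. A
function $h:G\to\{0,1\}$ \emph{fits} the placement if
$$h(\xi,u|_{S_\xi})=1\quad\text{and}\quad h(\xi,u'|_{S_\xi})=0
\qquad\text{for all }\xi\in\Xi.$$
The next lemma is our source of shattered sets. It is in the spirit of the
work of Bourneuf, Kiladjian and Thomass\'e~\cite{BKT}, who used Ramsey theory
to show that total extensions of large-margin classifiers have unbounded VC
dimension.

\begin{lemma}[Grids]\label{lem:grid}
Assume that no set of at most $k$ elements of $[N]$ meets every $S_\xi$. If
$M$ is large enough, then for every $H\subseteq\{0,1\}^G$ with $\VC(H)\le k$
there is a placement that no member of $H$ fits.
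\end{lemma}

\begin{proof}
Suppose that every placement $(u,u')$ is fitted by some $h_{u,u'}\in H$. If
$u_i\le v_i\le u'_i$ for all $i\in S_\xi$, define the \emph{profile} of $v$ to
be the word in $\{\lo,\md,\hi\}^{S_\xi}$ that records whether $v_i=u_i$,
$u_i<v_i<u'_i$ or $v_i=u'_i$. Color a sequence of triples
$(u_i<z_i<u'_i)_{i\in[N]}$ by the table of the values $h_{u,u'}(\xi,v)$, over
all $\xi$ and all $v$ with $v_i\in\{u_i,z_i,u'_i\}$, indexed by $\xi$ and the
profile of $v$. The number of colors does not depend on $M$.

Apply Theorem~\ref{thm:product} with $a=3$ and $b=5$, and rename the elements
of each $M_i$ as $1<\cdots<5$. We get functions $F_\xi$ so that
$$h_{u,u'}(\xi,v)=F_\xi(\text{the profile of }v)$$
whenever $u_i\in\{1,2\}$, $v_i\in\{2,3,4\}$ and $u'_i\in\{4,5\}$ for all $i$.
Each $F_\xi$ is $1$ on the all-$\lo$ profile and $0$ on the all-$\hi$ profile.
So there is a profile $\tau_\xi$ with
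$F_\xi(\tau_\xi)\ne F_\xi(\md,\ldots,\md)$. Choose one with as many $\md$
entries as possible, and let
$$B_\xi=\{(i,\tau_\xi(i)):i\in S_\xi,\ \tau_\xi(i)\ne\md\}\ne\emptyset.$$

Let $P\subseteq[N]\times\{\lo,\hi\}$ be a minimal set that meets every
$B_\xi$. Its projection to $[N]$ meets every $S_\xi$, so $|P|>k$. By
minimality, for each $p\in P$ there is $\xi_p$ with $B_{\xi_p}\cap P=\{p\}$.
Let $v^p$ be obtained from $\tau_{\xi_p}$ by writing $2,3,4$ for
$\lo,\md,\hi$.

Given $P'\subseteq P$, set $u_i=1$ if $(i,\lo)\in P'$ and $u_i=2$ otherwise.
Set $u'_i=5$ if $(i,\hi)\in P'$ and $u'_i=4$ otherwise. If $p\notin P'$, the
profile of $v^p$ is $\tau_{\xi_p}$. If $p\in P'$, the profile has one more
$\md$ entry, so $F_{\xi_p}$ takes the other value on it. Hence $H$ shatters
the $|P|$ points $(\xi_p,v^p)$, a contradiction.
\end{proof}

\paragraph{Gluing.}
Let $\Sigma$ be a finite set, and for each $\sigma\in\Sigma$ let $G_\sigma$ be
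a nonempty finite linearly ordered set. A \emph{blueprint} is a finite
linearly ordered set $B$ with strictly increasing maps $G_\sigma\to B$, one
for each $\sigma\in\Sigma$, whose images pairwise share at most two points. A
\emph{copy} of $B$ in a set $X$ is an injection $\theta:B\to X$. The induced
map $G_\sigma\to X$, tagged by $\sigma$, is the \emph{$\sigma$-grid} of
$\theta$. The points of a copy or a grid are the points of its image.

The following lemma is proved by the partite construction of Ne\v set\v ril
and R\"odl, as in their work on Steiner systems~\cite{NR}. We include a proof
because we need this particular intersection property.

\begin{lemma}[Gluing]\label{lem:glue}
For every finite family of blueprints and every finite set of colors, there
are a finite set $X$ and a finite family $\Theta$ of copies of these
blueprints in $X$ so that the following hold.
\begin{enumerate}
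\item[(a)] Two different members of $\Theta$ either share at most two points,
or have a common grid that contains all the points they share.
\item[(b)] For every coloring of the grids of members of $\Theta$, there are
colors $(f_\sigma)_{\sigma\in\Sigma}$ so that every blueprint in the family
has a copy in $\Theta$ whose $\sigma$-grid has color $f_\sigma$ for all
$\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Ramsey's theorem, applied once for each $\sigma$, there is $Q$ with the
following property. Given a coloring of the $|G_\sigma|$-subsets of $[Q]$ for
each $\sigma$, some subset of $[Q]$ as large as the largest blueprint is
homogeneous for all these colorings.

A \emph{picture} is a finite set in which every point has a \emph{type} in
$[Q]$, together with a finite family of copies of blueprints. We require that
types strictly increase along each copy, that (a) holds, and that
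\begin{equation}\label{eq:foreign}
\text{a copy shares at most two points with each grid that is not its own.}
\end{equation}
By~\eqref{eq:foreign} and the definition of a blueprint, two different grids
of a picture share at most two points. The \emph{kind} of a $\sigma$-grid
consists of $\sigma$ and the set of types of its points.

Let $\Pi_0$ be the picture made of pairwise disjoint copies, one for each
blueprint and each strictly increasing assignment of types to it. We show
below that for every picture $\Pi$ and every kind there is a picture $\Pi'$
which, however its grids are colored, contains a replica of $\Pi$ whose grids
of that kind all have one color. Apply this to all kinds in turn, starting
from $\Pi_0$, and let $(X,\Theta)$ be the last picture. Given a coloring, go
back through the steps to find a replica of $\Pi_0$ in which the color of a
grid depends only on its kind. Color arbitrarily the kinds that do not occur.
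The choice of $Q$ now gives (b).

It remains to construct $\Pi'$. Let $\mathcal E$ be the set of grids of the
given kind in $\Pi$, which we may assume is nonempty. For $e\in\mathcal E$ and
a type $j$ of this kind, write $e(j)$ for the point of type $j$ in $e$. Take
$D$ from Theorem~\ref{thm:HJ}. For each variable word $w$ of length $D$ make a
replica $\Pi_w$ of $\Pi$, as follows. If $w[e]=(e_1,\ldots,e_D)$, then the
point $e(j)$ is represented by the tuple $(e_1(j),\ldots,e_D(j))$, which has
type $j$. This representation is well defined and injective, since the
variable coordinates hold the point $e(j)$ and the others depend only on $j$.
The remaining points of $\Pi_w$ belong to no other replica. Let $\Pi'$ be the
union of the replicas. Every word in $\mathcal E^D$ gives a grid of $\Pi'$, so
Theorem~\ref{thm:HJ} yields the coloring property.

Suppose that $w\ne w'$ and that $\Pi_w,\Pi_{w'}$ share points of at least
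three types. We claim that they have a common grid that contains all their
common points. Consider a common point of type $j$, which represents $x$ in
$\Pi_w$ and $x'$ in $\Pi_{w'}$. We use that two members of $\mathcal E$ that
agree at three types are equal.
\begin{itemize}
\item Where both $w$ and $w'$ have letters, the letters agree at every such
$j$, so they are equal.
\item Where $w$ has $*$ and $w'$ has a letter $e$, we have $x=e(j)$. So all
these coordinates carry the same letter $e$.
\item Similarly, the coordinates where only $w'$ has $*$ carry a single letter
$e'$ in $w$, and $x'=e'(j)$.
\item If both words have $*$ at some coordinate, then $x=x'$.
\end{itemize}
Since $w\ne w'$, at least one of $e,e'$ is defined. If only one is defined,
then the words have a common $*$, and we define the other to be equal to it.
If both are defined and the words have a common $*$, then $e,e'$ agree at
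three types, so $e=e'$. In every case $w[e]=w'[e']$, and this grid contains
all common points, as claimed.

Finally, (a) and~\eqref{eq:foreign} hold within each replica. They hold
between replicas that share points of at most two types, because a copy has at
most one point of each type. Suppose that $\Pi_w$ and $\Pi_{w'}$ meet in a
common grid $\Lambda$. Any other grid of $\Pi_{w'}$ has at most two points in
$\Lambda$, which gives~\eqref{eq:foreign}. If a copy in $\Pi_w$ and a copy in
$\Pi_{w'}$ share three points, then these points lie in $\Lambda$, and so
$\Lambda$ is a grid of both by~\eqref{eq:foreign} in $\Pi$. This gives (a).
Thus $\Pi'$ is a picture.
\end{proof}

\section{Hiding a target in a partition}\label{sec:hide}

A \emph{system} with $n$ slots consists of a finite set $V$ and a finite
probability space, whose outcomes all have positive probability. Each outcome
$\omega$ specifies a \emph{target} $g(\omega)\in V$ and a partition of
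$V\setminus\{g(\omega)\}$ into \emph{parts} $P_1(\omega),\ldots,P_n(\omega)$,
which may be empty. The elements of $P_t(\omega)$ are said to \emph{lie in
slot} $t$. The \emph{cells} of $\omega$ are its parts and the set
$\{g(\omega)\}$.

A \emph{column} is a union of cells of a single outcome. The \emph{pattern} of
$c\in V$ on a list of $m$ columns is the vector in $\{0,1\}^m$ that records
which of them contain $c$. The \emph{dimension} of the system is the largest
$m$ for which all $2^m$ patterns occur on some $m$ columns.
Lemma~\ref{lem:sauer} bounds the number of patterns in terms of the dimension.

A \emph{bundle of width} $w$ is a sequence of outcomes with distinct targets,
over which every $c\in V$ lies in at most $w$ different slots. A system is
\emph{$(K,L,\delta,w)$-hiding} if for every $J\subseteq[n]$ with $|J|<K$,
every event of probability at least $\delta$ contains a bundle of width $w$,
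made of $L$ outcomes that have the same part in each slot of $J$.

\begin{lemma}[Hiding]\label{lem:hide}
For every $K\ge2$ there is $n$ with $K\le n\le O(K^3)$ so that, for all
$L\ge1$ and $\delta>0$, there is a $(K,L,\delta,17)$-hiding system with $n$
slots and dimension $O(\log K)$.
\end{lemma}

It is important that the number of slots and the bound on the dimension do not
depend on $L$ or $\delta$.

An \emph{$(s,r)$-gadget} is a family of systems with $s$ slots and bounded
dimension that contains, for every $\eps>0$, a system with the following
property: no function of the parts in $r$ fixed slots equals the target with
probability more than $\eps$. The lemma follows from two applications of the
next claim.

\begin{claim}\label{clm:rounds}
Fix an $(s,r)$-gadget, $K\ge2$, and integers $0=n_0<n_1<\cdots<n_K=n$. Suppose
that for each $j\in[K]$ there is a map
$$\pi_j:[n_{j-1}]\times[s]\to[n_j]\setminus[n_{j-1}]$$
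so that for every $J'\subseteq[n_j]\setminus[n_{j-1}]$ with $1\le|J'|\le K$,
\begin{equation}\label{eq:expand}
\big|\{t:\pi_j(t,i)\in J'\text{ for more than $r$ values of }i\}\big|<|J'|.
\end{equation}
Then for all $L,\delta$ there is a $(K,L,\delta,s+1)$-hiding system with $n$
slots and dimension $O(\log(Kn))$. The implied constant depends only on the
bound on the dimension of the gadget.
\end{claim}

The first gadget below is from~\cite{HS}. So are the rounds, names, words and
candidates in the proof of the claim, and the idea of bounding the dimension
by singling out a majority word. What we add is the use of a general gadget
and of the maps $\pi_j$, which let many parts share one slot, and the
conclusion about bundles.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We start with a $(3,1)$-gadget. For an integer $p$, vectors $u,v\in[p]^p$ and
$i\in[p]$, let
$$e_i=(i,v_1,\ldots,v_i,u_i,\ldots,u_p).$$
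Call $e_1,\ldots,e_p$ the path of $(u,v)$, and let $V$ be the union of all
paths. An outcome is a uniformly random triple $(u,v,i)$. Its target is $e_i$,
and its parts are $\{e_1,\ldots,e_{i-1}\}$, $\{e_{i+1},\ldots,e_p\}$ and the
complement of the path. These parts are independent of $v_i$, of $u_i$ and of
$i$, respectively. So one part allows guessing the target with probability at
most $1/p$. Two paths meet in an interval of indices, so along one path the
cell in any given outcome changes at most four times. Hence at most
$m(4m+1)+1$ patterns occur on $m$ columns, and the dimension is bounded.

Apply Claim~\ref{clm:rounds} to this gadget with three rounds,
$(n_1,n_2,n_3)=(1,4,16)$, and injective maps $\pi_j$. The left side
of~\eqref{eq:expand} is at most $|J'|/2$. We get $(3,2,\eps,4)$-hiding systems
with $16$ slots and bounded dimension, for all $\eps>0$. The event that a
given function of the parts in two fixed slots equals the target cannot
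contain two outcomes with the same parts in these slots and different targets.
So its probability is less than $\eps$, and these systems form a
$(16,2)$-gadget.

Now apply Claim~\ref{clm:rounds} to the new gadget, with $s=16$, $r=2$ and
$n_j=jb$, where $b=100s^3K^2$. A uniformly random map $\pi_j$
violates~\eqref{eq:expand} with probability at most
$$\sum_{a=1}^K\binom ba\binom{Kb}a\Big(\frac{s^3a^3}{b^3}\Big)^a
\le\sum_{a=1}^K\Big(\frac{e^2s^3Ka}{b}\Big)^a
\le\sum_{a\ge1}\Big(\frac{e^2}{100}\Big)^a<1.$$
So suitable maps exist, and $n=Kb=O(K^3)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:rounds}]
Put $\eta=\delta/(Kn)$ and fix an integer $q\ge KL/\delta$.

\paragraph{Names.}
Let $B$ be a nonempty finite set. We first find a system in the gadget, with
ground set $E$, and a map $e\mapsto[e]$ from $E$ to $B$ with the following
property. For each $\beta\in B$, the event $[g]=\beta$, where $g$ is the
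target, has positive probability, and conditioning on it changes the joint law
of the parts in any $r$ slots by at most $\eta$ in total variation.

This is the usual hashing argument~\cite{ILL}. Take the system for a small
$\eps$, and choose the map uniformly at random. Fix $\beta$ and $r$ slots, and
let $Y$ denote the parts in these slots. For each value $y$ of $Y$, the
quantity $\Pr[\,[g]=\beta\mid Y=y]$, as a function of the map, has mean
$1/|B|$ and variance at most $\max_e\Pr[g=e\mid Y=y]$. The average of this
maximum over $y$ is at most $\eps$. By Jensen's inequality, and summing over
$\beta$ and the choices of slots, some map satisfies
$$\mathbb E_Y\Big|\Pr[\,[g]=\beta\mid Y]-\frac1{|B|}\Big|\le\eps':=s^r|B|\sqrt\eps$$
for all of them at once. Then $\Pr[\,[g]=\beta]$ is within $\eps'$ of $1/|B|$.
By Bayes' rule, the total variation distance in question is at most
$\eps'/(1/|B|-\eps')$. This is at most $\eta$ when $\eps$ is small.

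\paragraph{Construction.}
Start with one element, one outcome and no slots. Round $j\in[K]$ turns an
\emph{old} system, with ground set $V$ and $n_{j-1}$ slots, into a \emph{new}
system with $n_j$ slots.

For each old slot $t$, apply the previous paragraph to the set of parts that
occur in slot $t$. This gives a system on a set $E_t$ of \emph{names}, where
the name $e$ denotes a part $[e]\subseteq V$. Take the sets $E_t$ to be
disjoint. Let $\mathcal S$ be the family of all sets of at most $K$ names,
from distinct slots, that denote the parts in these slots of a single old
outcome. It includes the empty set. The names in one member of $\mathcal S$
denote pairwise disjoint sets.

A \emph{word} is an element of $[q]^{\mathcal S}$. The new ground set is
$V\times[q]^{\mathcal S}$. For words $z\ne a$, the \emph{candidate} of $(c,z)$
with respect to $a$ is a name $e$ so that $c\in[e]$, and $e\in S$ for every
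$S$ with $z_S\ne a_S$. By disjointness there is at most one candidate.

A new outcome $(\omega,\nu,a)$ is drawn as follows. Draw an old outcome
$\omega$. Independently for each old slot $t$, draw an outcome $\nu_t$ of the
system on $E_t$, conditioned on its target $e_t$ satisfying
$[e_t]=P_t(\omega)$. Draw an independent uniform word $a$. The new target is
$(g(\omega),a)$. Every other element $(c,z)$ gets a slot by these rules.
\begin{itemize}
\item If $z=a$, it lies in the slot of $c$ in $\omega$.
\item If $z\ne a$ and it has no candidate, it lies in slot $n_j$.
\item If its candidate is $e_t$, it lies in slot $t$.
\item If its candidate is in $P_i(\nu_t)$, it lies in slot $\pi_j(t,i)$.
\end{itemize}
The new part in an old slot $t$ is therefore
\begin{equation}\label{eq:oldpart}
\{(c,z):c\in[e_t],\text{ and }z_S=a_S\text{ for all }S\not\ni e_t\}.
\end{equation}
The part in a slot $t'>n_{j-1}$ is determined by $a$ and the sets $P_i(\nu_t)$
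with $\pi_j(t,i)=t'$.

\paragraph{Hiding.}
We show by induction that after round $j$ the system is
$(j,L,j\delta/K,s+1)$-hiding. Let $|J|<j$, and let $\mathcal A$ be an event of
probability at least $j\delta/K$.

First suppose that $J$ contains only old slots. This covers $j=1$. Fix
$\omega,\nu$ so that $\mathcal A$ has conditional probability at least
$\delta/K$, and let $S=\{e_t:t\in J\}\in\mathcal S$. Then fix all letters of
$a$ except $a_S$, keeping this lower bound. At least $q\delta/K\ge L$ values
of $a_S$ give outcomes in $\mathcal A$. These outcomes have distinct targets,
and by~\eqref{eq:oldpart} they have the same parts in $J$. The slot of $(c,z)$
is the same in all of them for which $a_S\ne z_S$. So they form a bundle of
width $2$.

Now suppose that $J'=J\setminus[n_{j-1}]$ is nonempty. Let $J_0$ consist of
the old slots in $J$ and the slots counted in~\eqref{eq:expand}. Then
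$|J_0|\le|J|-1<j-1$. Define the \emph{view} of a new outcome to consist of
$a$, the outcomes $\nu_t$ for $t\in J_0$, and the sets $P_i(\nu_t)$ with
$t\notin J_0$ and $\pi_j(t,i)\in J'$. The view determines the parts in $J$.

For each $t\notin J_0$ the view contains at most $r$ parts of $\nu_t$. Drawing
these $\nu_t$ without the conditioning therefore changes the joint law of
$\omega$ and the view by at most $n\eta=\delta/K$. After this change, the view
can be generated as $\Psi(\omega)$, where $\Psi$ is a random function,
independent of $\omega$, that reads only the parts of $\omega$ in $J_0$. By
averaging we can fix $\Psi$ so that the old event
$$\{\omega:\text{some outcome in $\mathcal A$ extends $\omega$ and has view }
\Psi(\omega)\}$$
has probability at least $(j-1)\delta/K$. By induction, it contains a bundle
of $L$ outcomes, of width $s+1$, with the same parts in $J_0$. Extend them to
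outcomes in $\mathcal A$ as in the definition of the event.

The extensions have the same view. So they have the same word $a$ and the same
parts in $J$, and their targets are distinct. An element $(c,a)$ lies in the
same slots as $c$. An element $(c,z)$ with $z\ne a$ either has no candidate in
any of them, or has the same candidate $e\in E_t$ in all of them. In the
latter case it lies only in the slots $t,\pi_j(t,1),\ldots,\pi_j(t,s)$. So the
extensions form a bundle of width $s+1$.

\paragraph{Dimension.}
Let $p_j(m)$ be the largest number of patterns on $m$ columns after round $j$,
so $p_0(m)=1$. Let $d'$ bound the dimension of the gadget. Fix new columns
$A_1,\ldots,A_m$, from outcomes with words $a^1,\ldots,a^m$. If $z\ne a^i$,
then the membership of $(c,z)$ in $A_i$ depends only on its candidate with
respect to $a^i$, or on the absence of one. Write $b_i(e)$ for the membership
bit when the candidate is $e$. On each $E_t$, the function $b_i$ is the
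indicator of a column of the gadget. Hence the vector
$(b_1(e),\ldots,b_m(e))$ takes at most $n(m+1)^{d'}$ values.

Call a word $z$ \emph{dominant} if at every letter it agrees with more than
half of $a^1,\ldots,a^m$. Call it a \emph{median} if there are three indices,
not necessarily distinct, so that at every letter $z$ agrees with at least two
of the three corresponding words. There is at most one dominant word, and
there are at most $m^3$ medians. We count the patterns of elements $(c,z)$ in
three cases.

\emph{The word $z$ is dominant.} Each set $\{c:(c,z)\in A_i\}$ is an old
column. This is clear if $z=a^i$. Otherwise pick $S$ with $z_S\ne a^i_S$. The
candidate can only be a name in $S$, so it is determined by the cell of $c$ in
an old outcome that witnesses $S\in\mathcal S$. This case gives at most
$p_{j-1}(m)$ patterns.

\emph{The word $z$ is a median but is not dominant.} For each such $z$, fix a
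letter $S$ at which at least $m/2$ of the words $a^i$ differ from $z$. The
bits at these indices are determined by the name $e\in S$ with $c\in[e]$, or
by the absence of one. This case gives at most $m^3(K+1)2^{m/2}$ patterns.

\emph{The word $z$ is not a median.} Then $z\ne a^i$ for all $i$. Moreover,
$(c,z)$ has at most two different candidates with respect to $a^1,\ldots,a^m$.
Indeed, no $S\in\mathcal S$ contains two different candidates of $(c,z)$,
since both denote sets that contain $c$. So among three words with different
candidates, at most one differs from $z$ at any given letter, and $z$ would be
a median.

For a candidate $e$, the set of indices at which it occurs is
$$U=\{i:a^i_S=z_S\text{ for all }S\not\ni e\}.$$
If the words indexed by $U$ are all equal, then $U$ is determined by any one
of its elements. Otherwise, take $i,i'\in U$ with $a^i\ne a^{i'}$. The first
letter $S$ at which they differ contains $e$, which leaves at most $K$ choices
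for $e$, and $U$ is determined by $i$ and $e$. So there are at most $2Km^2$
possibilities for $U$. The pattern is determined by at most two such sets,
each with its vector $(b_i(e))_{i\in[m]}$.

Together, the three cases give
$$p_j(m)\le p_{j-1}(m)+m^3(K+1)2^{m/2}+\big(3Km^2n(m+1)^{d'}\big)^2.$$
Summing over $j$, we see that $p_K(m)=2^m$ implies $m=O(\log(Kn))$.
\end{proof}

\section{A class with no short and simple scheme}

Here is the plan. An outcome of a hiding system gives a sample, with a few
pairs of examples for every $k$ of its parts. Each pair sits at a
\emph{position}, and consists of a positive and a negative example. A
\emph{line} is a set of positions that comes from a bundle. We show that a
scheme with a small kernel, in every copy of the positions, outputs a
hypothesis that is correct on a whole line. On the other hand, a grid is
attached to every line, and for a class of VC dimension at most $k$ there is a
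copy in which no hypothesis is correct on any line.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $K=k^2+1$ and $L=k+1$, and take $n$ from Lemma~\ref{lem:hide}. Put
$$\mathcal T=\binom{[n]}k,\qquad \Xi=[L]\times\mathcal T,\qquad
\delta=\frac1{R\cdot2^{2(k+1)|\mathcal T|}}.$$
Fix a $(K,L,\delta,17)$-hiding system with ground set $V$, with $n$ slots and
dimension $O(\log k)$. Let $\mathcal B$ be the set of its bundles of $L$
outcomes and width $17$. This set is finite and nonempty.

\paragraph{Positions and lines.}
For an outcome $\omega$ and $T\in\mathcal T$, define the \emph{probe}
$$\omega|_T=\big(T,(P_t(\omega))_{t\in T}\big).$$
An element $c\in V$ \emph{passes} the probe if it is in none of these $k$
parts. Let $\mathcal P$ be the set of all probes. The \emph{positions} are the
elements of $\mathcal P\times[A]$, for a large integer $A$.

A \emph{line} consists of a bundle $(\omega_1,\ldots,\omega_L)\in\mathcal B$
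and an injective map $\sigma$ from $\Xi$ to the positions so that
$\sigma(\ell,T)\in\{\omega_\ell|_T\}\times[A]$ for all $(\ell,T)$. We denote
the line by $\sigma$ as well. Let $\beta=\delta/|\mathcal B|$. A set of
positions is \emph{dense} if, for some bundle in $\mathcal B$, it contains at
least $\beta A$ elements of $\{\omega_\ell|_T\}\times[A]$ for every
$(\ell,T)\in\Xi$.

\begin{claim}\label{clm:lines}
If $A$ is large enough, there is a family $\Sigma$ of lines, any two of which
share at most one position, so that every dense set contains all the positions
of some line in $\Sigma$.
\end{claim}

\begin{proof}
Choose a bundle uniformly, and choose the second coordinates of the values
$\sigma(\xi)$ uniformly and independently. All the values fall in a given
dense set with probability at least $p=\beta^{|\Xi|}/|\mathcal B|$, which does
not depend on $A$. Let $b=\lceil2|\mathcal P|/p\rceil$.

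We add lines one at a time. Suppose at most $bA$ lines have been chosen. The
probability that the random map is not injective, or shares two positions with
a chosen line, is at most $|\Xi|^2/A+bA\cdot|\Xi|^4/A^2$. This is less than
$p/2$ for large $A$. By averaging, we can add a line that lies in at least a
$p/2$ fraction of the dense sets that contain no chosen line yet. There are at
most $2^{|\mathcal P|A}$ dense sets, and
$2^{|\mathcal P|A}(1-p/2)^{bA}<1$. So none remains after at most $bA$ steps.
\end{proof}

\paragraph{The domain.}
Fix $A$ and $\Sigma$ as in the claim. Let $N=n+L$, and for $(\ell,T)\in\Xi$
let
$$S_{(\ell,T)}=([n]\setminus T)\cup\{n+\ell\}\subseteq[N].$$
No set of at most $k$ coordinates meets all these sets: it omits some
$n+\ell$, and its elements in $[n]$ are contained in some $T\in\mathcal T$.
Let $G$ be the grid of this family, with side $M$ as in Lemma~\ref{lem:grid}.

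For every choice $\gamma=(u^\sigma,u'^\sigma)_{\sigma\in\Sigma}$ of one
placement per line, define a set $B_\gamma$ as follows. Take two points
$x^+,x^-$ for each position $x$, and one replica of $G$ for each
$\sigma\in\Sigma$. In the replica for $\sigma$, make the identifications
$$(\xi,u^\sigma|_{S_\xi})=\sigma(\xi)^+\quad\text{and}\quad
(\xi,u'^\sigma|_{S_\xi})=\sigma(\xi)^-\qquad\text{for all }\xi\in\Xi.$$
Two lines share at most one position, so two replicas share at most two
points.

To make $B_\gamma$ a blueprint, fix a linear order on the positions. Let
$G_\sigma$ be $G$, with the points $(\xi,v)$ ordered first by the position
$\sigma(\xi)$ and then lexicographically by $v$. This order does not depend on
$\gamma$. Order $B_\gamma$ first by position. At a position $x$, the replicas
share only $x^+$ and $x^-$, and $x^+$ precedes $x^-$ in each of them. So their
orders have a common linear extension.

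Apply Lemma~\ref{lem:glue} to the blueprints $B_\gamma$, with the placements
as colors. This gives the domain $X$ and a family $\Theta$ of copies.

\paragraph{The concepts.}
Let $\sigma\in\Sigma$ be a line with bundle $(\omega_1,\ldots,\omega_L)$. For
$c\in V$ and $\ell\in[L]$, define a coordinate in $[N]$ by
$$i_\sigma(c,\ell)=\begin{cases}t&\text{if }c\in P_t(\omega_\ell),\\
n+\ell&\text{if }c=g(\omega_\ell).\end{cases}$$
Two properties of this coordinate are used. First,
$i_\sigma(c,\ell)\in S_{(\ell,T)}$ if and only if $c$ passes $\omega_\ell|_T$.
Second, the bundle has width $17$ and distinct targets, so
\begin{equation}\label{eq:few}
|\{i_\sigma(c,\ell):\ell\in[L]\}|\le18.
\end{equation}

The class $C$ has a concept $f_{c,\theta}$ for every $c\in V$ and
$\theta\in\Theta$. It is zero outside the image of $\theta$. If $\theta$ is a
copy of $B_\gamma$, we identify its image with $B_\gamma$ and define the
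concept there as follows.
\begin{itemize}
\item It is $1$ on $x^+$ if and only if $c$ passes the probe of $x$. It is $0$
on $x^-$.
\item It is $1$ on the point $((\ell,T),v)$ of the $\sigma$-grid if and only
if the coordinate $i=i_\sigma(c,\ell)$ satisfies $i\in S_{(\ell,T)}$ and
$v_i=u^\sigma_i$.
\end{itemize}
The two rules agree on the identified points, by the first property and since
$u^\sigma_i\ne u'^\sigma_i$ for all $i$.

\paragraph{The VC dimension.}
Let $d_0=O(\log k)$ be an integer that bounds both $\log N$ and the dimension
of the system. Suppose that $C$ shatters a set $W$ of size $m\ge d_0$, and put
$\Phi=(em/d_0)^{d_0}$. Some concept is $1$ on all of $W$, so $W$ lies in a
single copy $\theta_0$. We count the restrictions of concepts to $W$.

At most $(m+1)^2$ restrictions have at most two ones. For each point of $W$,
the set of $c$ for which $f_{c,\theta_0}$ is $1$ at that point is a column. So
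the concepts $f_{c,\theta_0}$ give at most $\Phi$ restrictions.

It remains to consider concepts $f_{c,\theta}$ with $\theta\ne\theta_0$ that
have at least three ones in $W$. By Lemma~\ref{lem:glue}(a), the copies
$\theta$ and $\theta_0$ have a common $\sigma$-grid that contains all these
ones. Three points lie in at most one grid of $\theta_0$, so there are at most
$m^3$ choices for $\sigma$. Fix $\sigma$, and let $W_\sigma$ be the set of
points of $W$ in this grid. By~\eqref{eq:few}, the set of ones is a union,
over at most $18$ coordinates $i$, of sets of the form
$$\{((\ell,T),v)\in W_\sigma:i_\sigma(c,\ell)=i\}\ \cap\
\{(\xi,v)\in W_\sigma:i\in S_\xi,\ v_i=u\},$$
where $u\in[M]$. For a given $i$, the first set is determined by the pattern
of $c$ on at most $m$ fixed columns, so it has at most $\Phi$ possible values.
The second set has at most $m+1$ possible values. Altogether,
$$2^m\le(m+1)^2+\Phi+m^3\big(N\Phi(m+1)\big)^{18}.$$
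Since $N\le2^{d_0}$, this implies $m=O(d_0)=O(\log k)$.

\paragraph{The lower bound.}
Suppose that $\kappa,\rho$ is a scheme for $C$ with kernel size at most $k$,
with $|I|\le R$, and with image $H$ satisfying $\VC(H)\le k$.

By Lemma~\ref{lem:grid}, every grid in $X$ has a placement that no member of
$H$, restricted to that grid, fits. Color the grid by such a placement.
Lemma~\ref{lem:glue}(b) gives one placement for each $\sigma\in\Sigma$. Let
$\gamma$ be this choice of placements, and let $\theta$ be the copy of
$B_\gamma$ that the lemma provides. From now on we work inside $\theta$. Say
that $h$ is \emph{correct} at a position $x$ if $h(x^+)=1$ and $h(x^-)=0$.
Being correct at all positions of $\sigma$ is the same as fitting the
placement $(u^\sigma,u'^\sigma)$ on the $\sigma$-grid of $\theta$, and this
placement is the color of that grid. Hence
\begin{equation}\label{eq:noline}
\text{no $h\in H$ is correct at all positions of a line in $\Sigma$.}
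\end{equation}
We contradict this by finding $h\in H$ that is correct on a dense set.

A \emph{table} is a map $a:\mathcal P\times[k+1]\to[A]$. For a table $a$ and
an outcome $\omega$, let $Y(a,\omega)$ be the sample that consists of $x^+$
with label $1$ and $x^-$ with label $0$, for all positions
$$x=\big(\omega|_T,\ a(\omega|_T,j)\big),\qquad T\in\mathcal T,\ j\in[k+1].$$
The target $g(\omega)$ passes all probes of $\omega$. So this sample is
labeled by the concept $f_{g(\omega),\theta}$.

The examples of $Y(a,\omega)$ are indexed by triples $(T,j,\pm)$. Choose one
triple for each example that $\kappa$ retains. Call this set of at most $k$
triples, together with the side information, the \emph{shape} of
$(a,\omega)$. There are at most $1/\delta$ shapes.

Fix a table $a$. Some shape occurs with probability at least $\delta$ over
$\omega$. The union $J$ of the sets $T$ in this shape has size at most
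$k^2<K$. By the hiding property, there is a bundle
$(\omega_1,\ldots,\omega_L)\in\mathcal B$ whose outcomes all have this shape
and have the same parts in $J$. The $L$ samples $Y(a,\omega_\ell)$ are
therefore compressed to the same message.

We have assigned a shape and a bundle to every table. Some pair is assigned to
at least a $\delta/|\mathcal B|=\beta$ fraction of the tables. Call these
tables \emph{good}, and let $(\omega_1,\ldots,\omega_L)$ be their bundle. The
message of a good table is determined by at most $k$ of its entries, whose
locations are specified by the shape and the bundle. Fix values for these
entries so that at least a $\beta$ fraction of the tables with these values
are good. All the good tables with these values give the same hypothesis
$h\in H$.

Let $(\ell,T)\in\Xi$. For some $j\in[k+1]$, the entry $a(\omega_\ell|_T,j)$
has not been fixed. It takes at least $\beta A$ values on the good tables
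under consideration. For each of these tables, $h$ is consistent with
$Y(a,\omega_\ell)$. So $h$ is correct at $\beta A$ or more positions in
$\{\omega_\ell|_T\}\times[A]$. The set of positions at which $h$ is correct is
therefore dense. By Claim~\ref{clm:lines} it contains a line of $\Sigma$,
which contradicts~\eqref{eq:noline}.
\end{proof}

\section{Concluding remarks and questions}

The best bound on size and complexity together, over all classes of VC
dimension $d$, is $2^{\Theta(d)}$. This does not decide whether schemes of
size $O(d)$ exist. It shows that if they do, then on some classes their
hypotheses shatter exponentially many points. The same is true of the known
schemes of polynomial size.

\paragraph{Dependence on the sample size.}
The samples in the proof of Theorem~\ref{thm:finite} have at most
$2(k+1)\binom nk=2^{O(k\log k)}$ examples. So there are classes of VC
dimension $O(\log\log m)$ for which, already on samples of size at most $m$,
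the kernel size or the complexity is $\Omega(\log m/\log\log m)$.
Boosting~\cite{Freund} retains $O(d\log m)$ examples and outputs a vote of
$O(\log m)$ concepts. By~\eqref{eq:vote}, it matches this lower bound up to a
power of $\log\log m$.

\paragraph{The exact trade-off.}
We have not optimized the constant $\alpha$. In terms of the dual VC
dimension, the scheme of~\cite{MY} has size and complexity
$O(dd^*\log(dd^*))$, while Theorem~\ref{thm:main} shows that a fixed positive
power of $d^*$ cannot be avoided. Is there always a scheme whose size and
complexity are at most $\mathrm{poly}(d)\cdot(d^*)^{0.99}$?

\paragraph{Natural classes.}
Our classes come from repeated applications of Ramsey-type theorems, and they
are enormous. It would be interesting to know whether size and complexity can
be in conflict for a geometrically or algebraically defined class.

\begin{thebibliography}{99}

\bibitem{Assouad}
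P.~Assouad.
\newblock Densit\'e et dimension.
\newblock {\em Ann. Inst. Fourier}, 33(3):233--282, 1983.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
\newblock Learnability and the Vapnik--Chervonenkis dimension.
\newblock {\em J. ACM}, 36(4):929--965, 1989.

\bibitem{BKT}
R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e.
\newblock Ramsey obstructions to disambiguation.
\newblock arXiv:2609.16359, 2026.

\bibitem{Cai}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang,
and M.~K. Warmuth.
\newblock Near-quadratic sample compression for all VC classes.
\newblock arXiv:2611.25011, 2026.

\bibitem{CCHMY}
Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, and A.~Yehudayoff.
\newblock Dual VC dimension obstructs sample compression by embeddings.
\newblock arXiv:2405.17120, 2024.

\bibitem{Che}
A.~Chernikov.
\newblock Proper sample compression schemes for VC classes.
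\newblock arXiv:2611.40502, 2026.

\bibitem{FW}
S.~Floyd and M.~K. Warmuth.
\newblock Sample compression, learnability, and the Vapnik--Chervonenkis
dimension.
\newblock {\em Machine Learning}, 21(3):269--304, 1995.

\bibitem{Freund}
Y.~Freund.
\newblock Boosting a weak learning algorithm by majority.
\newblock {\em Inf. Comput.}, 121(2):256--285, 1995.

\bibitem{GRS}
R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer.
\newblock {\em Ramsey Theory}.
\newblock Wiley, second edition, 1990.

\bibitem{HS}
S.~Hanneke and A.~Shaeiri.
\newblock Proper sample compression requires exponential size.
\newblock arXiv:2612.44200, 2026.

\bibitem{ILL}
R.~Impagliazzo, L.~A. Levin, and M.~Luby.
\newblock Pseudo-random generation from one-way functions.
\newblock In {\em STOC}, pages 12--24, 1989.

\bibitem{LW}
N.~Littlestone and M.~K. Warmuth.
\newblock Relating data compression and learnability.
\newblock Unpublished, 1986.

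\bibitem{MW}
S.~Moran and M.~K. Warmuth.
\newblock Labeled compression schemes for extremal classes.
\newblock In {\em ALT}, pages 34--49, 2016.

\bibitem{MY}
S.~Moran and A.~Yehudayoff.
\newblock Sample compression schemes for VC classes.
\newblock {\em J. ACM}, 63(3), 2016. arXiv:1503.06960.

\bibitem{NR}
J.~Ne\v set\v ril and V.~R\"odl.
\newblock Strong Ramsey theorems for Steiner systems.
\newblock {\em Trans. Amer. Math. Soc.}, 303(1):183--192, 1987.

\bibitem{Sauer}
N.~Sauer.
\newblock On the density of families of sets.
\newblock {\em J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to
their probabilities.
\newblock {\em Theory Probab. Appl.}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
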